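# Tight Bounds for Dual-Ascent Voltage Control with Fixed Few-Bit Quantizers on Linearized Radial Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The VC-LB algorithm of Magnússon, Qu, Fischione and Li regulates the voltages of a linearized radial network with two bits per bus and iteration. They showed that it reaches accuracy $\epsilon$ within $O(N^2T_0)$ iterations, where $N$ is the number of buses and $T_0\propto1/\epsilon^2$ is the standard bound for unquantized dual ascent. We show that the correct worst-case factor is $\sqrt N$. With a larger step-size, the error exceeds $\epsilon$ in only $O(\sqrt N(T_0+1))$ iterations of the entire run. No constant step-sizes do better by more than a constant factor, even if they differ between buses. If the sign is replaced by the best fixed, symmetric, monotone quantizer with $b$ bits per capacity limit, and all buses use the same parameters, the factor is $\Theta(N^{2^{-b}})$. The lower bounds hold for large $N$ and accuracies between $2^{-N/10}$ and $1/N$ times the largest capacity. They apply to parameters that may depend on the network and on $\epsilon$, but not on the limits or loads.

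## I. Introduction

Inverters can correct the voltage swings caused by distributed generation, but their reactive power is limited. When an inverter saturates, others must act for it. A large class of purely local controllers fails in this situation, whereas dual ascent with messages between neighbors succeeds [2]. Since the available links are slow, it matters how much time is lost when these messages are short.

Magnússon, Qu, Fischione and Li [1] reduced each message to two signs. They proved that the resulting algorithm, VC-LB, reaches an $\epsilon$-feasible point within $\lceil16N^2T_0\rceil$ iterations, with $T_0$ as in (2) below. Their work leaves three questions open:

1. Is this bound tight?
2. Is the accuracy kept after it is reached? Theorem 2 of [1] shows that suitable step-sizes exist under strict feasibility, but does not identify them.
3. How much is gained by sending more bits [1, Remark 1]?

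Later voltage controllers enforce the capacity limits at every step and tolerate delays, but exchange real numbers [3], [4]. Sign methods have been studied for general smooth objectives [5]–[7]. Their usual analysis requires progress in every step and, in Euclidean terms, loses a factor equal to the dimension. Quantizers that shrink over time can preserve a linear convergence rate [8], [9], which does not settle the cost of a fixed quantizer. To our knowledge, no matching lower bound was known for VC-LB or its multi-level versions.

This paper answers the three questions for the linearized model:

- On every feasible problem, explicit step-sizes reduce the factor $N^2$ to $\sqrt N$. Our bound counts all inaccurate iterations, so the accuracy eventually holds forever.
- The factor $\sqrt N$ and the order $1/\epsilon^2$ are necessary in the worst case, even with a separate pair of step-sizes at each bus.
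- With a common step-size and a common symmetric monotone quantizer with $k$ positive levels, the optimal factor is $\Theta(N^{1/(2k)})$. In this class, $\log_2\log_2N\pm O(1)$ bits per limit are necessary and sufficient to match unquantized dual ascent.

The lower bounds require large $N$, the accuracy range (7), and parameters that do not depend on the limits or loads. They concern this family of algorithms and not arbitrary protocols.

Our main tool is an energy of two consecutive iterates. Such energies originate in the theory of symmetric threshold networks and iterated-map neural networks [10], [11], and a related potential is used for sign diffusion on graphs in [12]. We adapt the idea to projected dual ascent and derive both upper and lower bounds from it. Geometrically spaced quantization levels are classical in control [13].

### A. Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|q\|_A^2=q^\top Aq$, and $x^+$ for the componentwise positive part. The symbols $\kappa,\kappa_1,N_0$ denote positive absolute constants.

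## II. System Model and Problem Formulation

### A. System Model: Linearized Radial Network

The network is a tree with a feeder bus and $N$ other buses. The *length* of a line is twice its reactance. As in [1], the adjustable reactive injections $q\in\mathbb R^N$ determine the squared voltage magnitudes through
$$v(q)=Aq+d.$$
Here $A_{ij}$ is the length of the common part of the paths from the feeder to $i$ and to $j$. The operating condition $d\in\mathbb R^N$ describes the loads. We absorb the nominal voltage into $d$.

The matrix $A$ is positive definite. Its inverse $Y$ satisfies
$$(Yw)_i=\sum_{j\sim i}\frac{w_i-w_j}{\operatorname{length}(i,j)},\tag{1}$$
where $w=0$ at the feeder [1, Proposition 1].

### B. Voltage Regulation Problem

A *problem* on a network consists of $d$, voltage limits $[v^{\min},v^{\max}]$ and capacity limits $[q^{\min},q^{\max}]$. We collect the $4N$ constraints, indexed by $c$, in
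$$g(q)=\big(v^{\min}-v(q),\ v(q)-v^{\max},\ q^{\min}-q,\ q-q^{\max}\big).$$
The problem is *feasible* if $g(q)\le0$ for some $q$, and *strictly feasible* if $g(q)<0$ for some $q$. The error measure of [1] is $\operatorname{fes}(q)=\|g(q)^+\|$.

Let $Q$ be the largest square of a capacity limit, and set
$$L=2\|A+Y\|,\qquad T_0=\frac{NLQ\lambda_{\max}(A)}{\epsilon^2}.\tag{2}$$
The constants $L$ and $Q$ are those of [1].

## III. Voltage Control with Quantized Messages

### A. Algorithm

A *quantizer* is a nondecreasing function $\phi:\mathbb R\to\mathbb R$ with $\phi(-x)=-\phi(x)$ for $x\ne0$. It has *$k$ levels* if it takes at most $k$ positive values. We allow $k=\infty$, which includes linear functions.

A *tuning* gives each bus $i$ a step-size $\alpha_i>0$ and a quantizer. It is *common* if these are the same at all buses. For a voltage limit $c$ at bus $i$, let $\phi_c(x)=\alpha_ix$. For a capacity limit $c$, let $\phi_c$ be the quantizer of its bus.

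The multipliers $z=(\lambda^{\min},\lambda^{\max},\mu^{\min},\mu^{\max})$ start at $z^0=0$ and evolve by
$$q^t=\lambda^{\min,t}-\lambda^{\max,t}+Y(\mu^{\min,t}-\mu^{\max,t}),\tag{3}$$
$$z_c^{t+1}=\big(z_c^t+\phi_c(g_c(q^t))\big)^+.\tag{4}$$
By (1), a bus needs only its own voltage and the quantizer outputs of its neighbors. Using $\beta_i\operatorname{sign}(x)$ at bus $i$, with $\beta_i>0$, gives a *sign tuning*. A common sign tuning is VC-LB in the form analyzed in [1, Section IV-A]. As there, capacity limits may be violated during the transient.

### B. Main Results: Upper Bounds

The following theorem is proved in Section IV-B.

**Theorem 1 (Number of inaccurate iterations).** *Consider a feasible problem. Let $\epsilon>0$, $\rho\ge1$ and $\tau=\epsilon/(4\sqrt N)$. Use a common tuning with $\alpha=1/L$ and*
$$\frac{\min\{x,\epsilon/4\}}{\rho L}\le\phi(x)\le\frac{\max\{x,\tau\}}{L}\qquad\text{for all }x>0.\tag{5}$$
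*Then*
$$\#\{t\ge0:\operatorname{fes}(q^t)>\epsilon\}\le\rho\,\big(16T_0+\tfrac12\big).\tag{6}$$

**Corollary 1.** *For a feasible problem and $\alpha=1/L$, the bound (6) holds:*

*a) for VC-LB with any $\beta\le\epsilon/(4\sqrt NL)$, with $\rho=\epsilon/(4L\beta)$;*

*b) for a suitable $k$-level quantizer, with $\rho=N^{1/(2k)}$;*

*c) for the unquantized rule $\phi(x)=x/L$, with $\rho=1$.*

*Proof.* Parts a) and c) follow directly from (5). For b) and $x\ge0$, let $j$ be the largest index in $\{0,\dots,k-1\}$ with $\tau\rho^j\le x$, or $j=0$ if there is none. Set $\phi(x)=\tau\rho^j/L$. The upper bound in (5) is immediate. The lower bound holds because either $x<\tau\rho^{j+1}$, or $j=k-1$ and $\tau\rho^{j+1}=\epsilon/4$. ∎

The largest step-size in a) gives $\rho=\sqrt N$. The step-size $\beta=\epsilon/(4N^{3/2}L)$ of [1] gives $\rho=N^{3/2}$. In both cases $\operatorname{fes}(q^t)\le\epsilon$ for all large $t$. Thus the conclusion of [1, Theorem 2] holds with explicit step-sizes and without strict feasibility.

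### C. Main Results: Lower Bounds

Let $T_\epsilon$ be the first $t$ with $\operatorname{fes}(q^t)\le\epsilon$. It is at most the count in (6).

Call a tuning *$\epsilon$-reliable* on a network if $T_\epsilon<\infty$ for every strictly feasible problem on that network. As in [1], the limits of these problems are arbitrary intervals. The tunings above are reliable. An unreliable tuning has infinite worst-case time, so only reliable ones need to be considered.

Both lower bounds assume that
$$N\ge N_0,\qquad \ell\ge15N^3,\qquad 2^{-N/10}\le\epsilon\le1/N,\tag{7}$$
where $\ell$ is a free parameter that sets the size of $L$. They are proved in Sections IV-D and IV-E.

**Theorem 2 (Signs with bus-dependent step-sizes).** *Under (7) there are a radial network with $N$ buses, $\lambda_{\max}(A)=6N^2$ and $2\ell\le L\le5\ell$, and limits with $Q=1$, with the following property. For every $\epsilon$-reliable sign tuning, some $d$ gives a strictly feasible problem with*
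$$T_\epsilon\ge\kappa\sqrt N\,T_0.$$

**Theorem 3 (Common quantizers).** *Under (7) there are a radial network with $N$ buses, $\lambda_{\max}(A)=6N^2$ and $2\ell\le L\le5\ell$, and limits with $Q=1$, with the following property. For every $1\le k\le\infty$ and every $\epsilon$-reliable common tuning with $k$ levels, some $d$ gives a strictly feasible problem with*
$$T_\epsilon\ge\kappa N^{1/(2k)}\,T_0.$$

Both bounds match Corollary 1 up to an absolute constant. With $b$ bits per capacity limit we have $k=2^{b-1}$, so the optimal worst-case orders are as follows.

| Bits per capacity limit | 1 (VC-LB) | 2 | $b$ | Unquantized |
|---|---|---|---|---|
| Iterations | $N^{1/2}T_0$ | $N^{1/4}T_0$ | $N^{2^{-b}}T_0$ | $T_0$ |

**Remark 1.** Take $\ell=15N^3$ and $\epsilon=2^{-N/10}$. Then $N$, $L$ and $\lambda_{\max}(A)$ are polylogarithmic in $1/\epsilon$. Hence, in these classes, $\epsilon^{-2}$ cannot be improved to $\epsilon^{-2+\delta}$ for any $\delta>0$, even at the cost of a polynomial in these parameters. We make no lower-bound claim for $\epsilon\to0$ on one fixed network. The choice $Q=1$ only fixes units.

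## IV. Convergence Analysis

We first introduce the energy and prove Theorem 1. We then construct the hard networks and prove Theorems 2 and 3.

### A. Preliminaries: Duality and a Two-Step Energy

Write $g(q)=r+Cq$ and $M=CYC^\top\succeq0$. Equation (3) reads $q(z)=-YC^\top z$, so $g(q(z))=r-Mz$. This is the gradient of the dual function
$$D(z)=r^\top z-\tfrac12z^\top Mz.$$
Since $YC^\top C=2(A+Y)$, we have $\|M\|=L$. Expanding the square shows that, for every $p\in\mathbb R^N$,
$$2D(z)=\|p\|_A^2+2g(p)^\top z-\|q(z)-p\|_A^2.\tag{8}$$
A feasible $p$ therefore gives $2D(z)\le NQ\lambda_{\max}(A)$ for all $z\ge0$.

Let $g^t=g(q^t)$ and $\Delta^t=z^{t+1}-z^t$. By (4), $g_c^t\Delta_c^t\ge0$ and $|\Delta^t_c|\le|\phi_c(g_c^t)|$. Define
$$\Psi_c(s)=\int_0^s\phi_c,\qquad \psi_c(x)=\sup_s\{sx-\Psi_c(s)\},\qquad \psi(\Delta)=\sum_c\psi_c(\Delta_c).$$
These functions are convex, even and nonnegative, and they vanish at zero. The function $\psi_c$ may take the value $+\infty$. The energy is
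$$E_t=2D(z^t)+(g^t)^\top\Delta^t-\psi(\Delta^t).\tag{9}$$
Unlike $D$, it never decreases, however large the steps are. This is proved in Appendix A.

**Proposition 1.** *For every tuning, $E_0=\sum_c\Psi_c(r_c^+)\ge0$ and*
$$E_{t+1}-E_t\ge\sum_c\big(g_c^{t+1}\Delta_c^t+\psi_c(\Delta_c^t)\big)^+.\tag{10}$$

### B. Proof of Theorem 1

Let $\tau_c=\tau$ for capacity limits and $\tau_c=0$ for voltage limits. Then $\sum_c\tau_c^2=\epsilon^2/8$, and every $\phi_c$ satisfies (5) with $\tau_c$ in place of $\tau$. Fix $t$ and write $g=g^t$, $g'=g^{t+1}$ and $\Delta=\Delta^t$. We claim that
$$g^\top\Delta\ge L\|\Delta\|^2-\frac{\epsilon^2}{8L},\qquad 2\psi(\Delta)\ge L\|\Delta\|^2-\frac{\epsilon^2}{8L}.\tag{11}$$
It suffices to show that $g_c\Delta_c$ and $2\psi_c(\Delta_c)$ are both at least $L\Delta_c^2-\tau_c^2/L$. This is trivial if $L|\Delta_c|\le\tau_c$. Otherwise (5) gives $|g_c|\ge L|\Delta_c|$, which proves the first bound. Integrating (5) gives $\Psi_c(L\Delta_c)\le(L^2\Delta_c^2+\tau_c^2)/(2L)$. The second bound follows from $\psi_c(\Delta_c)\ge L\Delta_c^2-\Psi_c(L\Delta_c)$.

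**The energy is bounded.** Since $D$ is quadratic, and by $\psi\ge\psi/2$ and (11),
$$E_t=2D\big(z^t+\tfrac12\Delta\big)+\tfrac14\Delta^\top M\Delta-\psi(\Delta)\le NQ\lambda_{\max}(A)+\frac{\epsilon^2}{32L}.\tag{12}$$

**Every inaccurate iteration gains energy.** Suppose that $\|g^+\|>\epsilon$. We show that
$$E_{t+1}-E_t\ge\frac{\epsilon^2}{16\rho L}.\tag{13}$$

*Case (a): $L\|\Delta\|\ge3\epsilon/4$.* Drop the positive parts in (10) and use $g'=g-M\Delta$ and (11). This gives
$$E_{t+1}-E_t\ge\frac L2\|\Delta\|^2-\frac{3\epsilon^2}{16L}\ge\frac{3\epsilon^2}{32L},$$
which implies (13).

*Case (b): $L\|\Delta\|<3\epsilon/4$.* Let $h_c=\min\{g_c,g'_c\}^+$. Then $\|h\|\ge\|g^+\|-\|g-g'\|>\epsilon/4$. If $h_c>0$, then $g_c'\ge h_c$ and $\Delta_c=\phi_c(g_c)\ge\phi_c(h_c)$. By (10) and (5),
$$E_{t+1}-E_t\ge\frac1{\rho L}\sum_ch_c\min\{h_c,\epsilon/4\}.$$
Either one term of the sum is at least $\epsilon^2/16$, or the sum equals $\|h\|^2$. This proves (13).

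The energy is nondecreasing and $E_0\ge0$. Dividing the bound (12) by the gain (13) gives (6). ∎

### C. Reliable Tunings and the Hard Networks

Reliability forces the steps to be small. The next result is proved in Appendix B.

**Proposition 2.** *Let a tuning be $\epsilon$-reliable on a network.*

*a) Every bus satisfies $\alpha_iA_{ii}\le6$.*

*b) Suppose that the tuning is common and that $K$ leaves are joined directly to the feeder by lines of length $1/\ell$. Then $\phi(s)\le15s/\ell$ for all $s\ge\epsilon/\sqrt K$.*

*c) For a sign tuning and any set $J$ of pairwise nonadjacent buses, $\sum_{j\in J}(Y_{jj}\beta_j)^2\le9\epsilon^2$.*

From now on assume (7), with $N_0$ large enough for the numerical estimates below. Let $K=2\lfloor N/18\rfloor$, so that $K$ is even and $N/10\le K\le N/9$.

**The networks.** For $\ell'\in\{1,\ell\}$, the *core* has three parts:

- A path with unit lengths, whose buses are at *positions* $-K,\dots,4K+1$. The bus $o$ at position $0$ is joined to the feeder by a line of length $1/K$. The bus at position $4K+1$ is the *hub*.
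- $K$ *tips*, each joined to the hub by a line of length $K$.
- $K$ *partners*, one joined to each tip by a line of length $1/\ell'$.

All other buses are joined directly to the feeder. One has a line of length $6N^2$. The remaining $N-7K-3\ge K$ have lines of length $1/\ell$.

The matrix $A$ is block diagonal, and the core is one block. On the core, $A_{ij}\le5K+3\le N$, and the trace is at most $(7K+2)(5K+3)\le0.45N^2$. Also $\|Y\|\le2\max_iY_{ii}$. It follows that $\lambda_{\max}(A)=6N^2$ and $2\ell\le L\le5\ell$.

If $\ell'=1$, then $Y_{ii}\le K+2$ on the core. In that case the core block of $M$ has norm at most $2(0.45N^2+2K+4)\le N^2$.

**The limits.** Let $B=3N^2$ and $\eta=\epsilon/N$. Every bus has voltage limits $[-B,B]$. For $1\le j\le K$, *section* $j$ consists of positions $4j-3$, $4j-2$ and $4j-1$. The capacity limits are:

- $[-1,\eta]$ in odd sections and at the hub, the tips and the partners;
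- $[-\eta,1]$ in even sections;
- $[-1,1]$ at all other buses.

Thus $Q=1$ and
$$T_0\le30N^3\ell/\epsilon^2.\tag{14}$$

The path acts as a chain of levers. A bus that sits at both a voltage limit and a capacity limit is a pivot, and an off-center pivot triples the voltage correction needed on its other side. A tiny violation at the tips can then be removed only by large injections at the opposite end. Appendix C proves the following precise form.

**Proposition 3.** *Let $16\epsilon/\sqrt K\le\theta\le16\epsilon$ and $m=\lceil(16\epsilon/\theta)^2\rceil$, so that $m\le K$ and $256\epsilon^2\le m\theta^2\le512\epsilon^2$. Choose any $m$ tips, called active, and let $I$ be the set of their upper capacity limits. There are $d$ and $\tilde q$, both zero outside the core, such that the problem is strictly feasible and the following hold.*

*a) $\|\tilde q\|_A^2\le N$. Moreover, $g_c(\tilde q)\le\theta$ for $c\in I$, and $g_c(\tilde q)\le0$ for $c\notin I$.*

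*b) If $q$ vanishes outside the core and $\operatorname{fes}(q)\le\epsilon$, then $\|q-\tilde q\|_A^2\ge\kappa_1N^3$.*

*c) There is a set $S$ of voltage limits, at buses with $A_{ii}\ge1$, such that every $q$ as in b) satisfies $\sum_{c\in S}g_c(q)^2\le5N^2$. Every such $q$ also satisfies $2g_c(\tilde q)\le g_c(q)\le0$ for all voltage limits $c\notin S$.*

In these problems the multipliers and injections outside the core stay at zero.

### D. Proof of Theorem 2

Take $\ell'=\ell$. The tips are pairwise nonadjacent and have $Y_{jj}\ge\ell$. By Proposition 2c), some tip $j$ has
$$\beta_j\le\frac{3\epsilon}{\ell\sqrt K}.\tag{15}$$
Applied to single buses, the same result gives $\beta_i\le3\epsilon$ on the core, where $Y_{ii}\ge1$.

Apply Proposition 3 with $\theta=16\epsilon$ and with $j$ as the only active tip. Let $T=T_\epsilon$, and let $z,q,g,\Delta$ be the values at time $T$. From $E_T\ge0$, (8) and (9),
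$$\kappa_1N^3\le\|q-\tilde q\|_A^2\le N+\sum_c\big[2g_c(\tilde q)z_c+g_c\Delta_c-\psi_c(\Delta_c)\big].$$
The terms outside the core vanish. We bound the others in three groups, using $g_c\Delta_c-\psi_c(\Delta_c)\le\Psi_c(g_c)$ in the last two.

- For a voltage limit outside $S$, we have $g_c\le0$ and $\Delta_c\ge-z_c$. Its term is at most $(2g_c(\tilde q)-g_c)z_c\le0$.
- For $c\in S$, Proposition 2a) gives $\Psi_c(g_c)\le3g_c^2$. These terms total at most $15N^2$.
- For a capacity limit, $|g_c|\le3$, so $\Psi_c(g_c)\le9\epsilon$. The product $g_c(\tilde q)z_c$ can be positive only for the single $c\in I$, and there $z_c\le\beta_jT$. These terms total at most $18N\epsilon+32\epsilon\beta_jT$.

For large $N$, it follows that $T\ge\kappa_1N^3/(64\epsilon\beta_j)$. Now (14), (15) and $K\ge N/10$ give the result. ∎

### E. Proof of Theorem 3

Take $\ell'=1$ and let $\xi=\epsilon/\sqrt K$. Proposition 2 gives $\alpha\le1/N^2$ and $\phi(s)\le15s/\ell$ for $s\ge\xi$.

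**A scale at which the quantizer is slow.** We claim that some $\theta\in[16\xi,16\epsilon]$ satisfies
$$\phi(2\theta)\le\frac{30\,\theta}{\ell K^{1/(2k)}}.\tag{16}$$
For $k=\infty$, take $\theta=16\epsilon$. Otherwise consider the $k+1$ points $s_j=32\xi K^{j/(2k)}$, $0\le j\le k$. If $\phi(s_0)=0$, take $\theta=s_0/2$. If not, there is a $j$ with $\phi(s_{j+1})=\phi(s_j)\le15s_j/\ell$, and we take $\theta=s_{j+1}/2$.

**Progress at this scale.** Apply Proposition 3 with this $\theta$. Fix $t$ and write $g=g^t$ and $\Delta=\Delta^t$.

We have $N^2\Delta_c^2\le g_c\Delta_c$ for all voltage limits, and for all capacity limits with $|g_c|\ge\xi$. There are at most $2N$ other limits, and they satisfy $|\Delta_c|\le\phi(\xi)$. Since $\Delta$ is supported on the core,
$$D(z^{t+1})-D(z^t)\ge g^\top\Delta-\frac{N^2}2\|\Delta\|^2\ge\frac12g^\top\Delta-N^3\phi(\xi)^2.$$
Here $N^3\phi(\xi)^2\le\theta\phi(2\theta)$, because $N^3\phi(\xi)\le\xi\le\theta$.

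Let $H_t=\theta\sum_{c\in I}z_c^t-D(z^t)$. Since every $g_c\Delta_c$ is nonnegative,
$$H_{t+1}-H_t\le\sum_{c\in I}\big(\theta-\tfrac12g_c\big)\Delta_c+\theta\phi(2\theta)\le2m\theta\phi(2\theta).$$
For the last step, a term of the sum can be positive only if $\Delta_c>0$ and $0\le g_c<2\theta$. It is then at most $\theta\phi(2\theta)$.

We have $H_0=0$. At $T=T_\epsilon$, equation (8), Proposition 3 and (16) give
$$\kappa_1N^3\le N+2H_T\le N+\frac{120\,m\theta^2}{\ell K^{1/(2k)}}\,T.$$
The result follows from $m\theta^2\le512\epsilon^2$, (14) and $K^{1/(2k)}\ge N^{1/(2k)}/\sqrt{10}$. ∎

## V. Conclusion

On linearized radial networks and in the range (7), sign messages slow dual-ascent voltage control by a worst-case factor $\Theta(\sqrt N)$ under the best reliable tuning. For common tunings, each further bit per capacity limit replaces this factor by its square root, up to a constant. The hard networks have widely spread reactances, so typical feeders may be much faster.

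Three questions remain open. The first is whether Theorem 3 extends to bus-dependent multi-level quantizers. The second is how late the last inaccurate iteration can occur, since (6) bounds only their number. The third is whether the projected variant VC-LB-P of [1] converges.

## Appendix A: Proof of Proposition 1

Let $f_c^t(x)=g_c^tx-\psi_c(x)$. Since $\phi_c$ is nondecreasing, $\phi_c(g_c^t)$ is a subgradient of $\Psi_c$ at $g_c^t$. By Fenchel's equality, it maximizes $f_c^t$ over $\mathbb R$, with value $\Psi_c(g_c^t)$.

The function $f_c^t$ is concave. Hence the projected step $\Delta_c^t=\max\{\phi_c(g_c^t),-z_c^t\}$ maximizes it over $x\ge-z_c^t$. In particular, $\psi_c(\Delta_c^t)$ is finite. For $t=0$, the maximum over $x\ge0$ equals $\Psi_c(r_c^+)$, which gives the formula for $E_0$.

Since $D$ is quadratic, $2D(z^{t+1})-2D(z^t)=(g^t+g^{t+1})^\top\Delta^t$. Substituting this in (9) and using that $\psi_c$ is even,
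$$E_{t+1}-E_t=\sum_c\big[f_c^{t+1}(\Delta_c^{t+1})-f_c^{t+1}(-\Delta_c^t)\big].$$
Both $x=-\Delta_c^t$ and $x=0$ satisfy $x\ge-z_c^{t+1}$. Comparison with the first shows that each bracket is nonnegative. Comparison with the second shows that it is at least $-f_c^{t+1}(-\Delta_c^t)=g_c^{t+1}\Delta_c^t+\psi_c(\Delta_c^t)$. ∎

## Appendix B: Proof of Proposition 2

Let $z,q,g,\Delta$ be the values at some time $t$, and suppose that a point $\hat q$ satisfies $g(\hat q)+g^+\le0$. Using $2D(z)=(r+g)^\top z$, $z+\Delta\ge0$ and Fenchel's inequality,
$$E_t=r^\top z+g^\top(z+\Delta)-\psi(\Delta)\le(r+g^+)^\top z+\sum_c\Psi_c(g_c^+).$$
We also have $r^\top z=g(\hat q)^\top z+\hat q^\top Aq$. Since $E_0\le E_t$, we obtain
$$\sum_c\Psi_c(r_c^+)\le\hat q^\top Aq+\sum_c\Psi_c(g_c^+).\tag{17}$$
In each part below we take $d=0$, and all unspecified limits are $[-W,W]$ with $W$ sufficiently large. Each resulting problem is strictly feasible.

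**a)** Let $s\ge\epsilon$, and give bus $i$ the voltage limits $[2s,4s]$. Let $\hat q$ equal $3s/A_{ii}$ at bus $i$ and zero elsewhere. Every entry of $g(\hat q)$ is at most $-\epsilon$, so (17) applies at time $T_\epsilon$. At that time $v_i\le4s+\epsilon$, and therefore
$$2\alpha_is^2\le\frac{3s(4s+\epsilon)}{A_{ii}}+\sum_c\Psi_c(\epsilon).$$
Divide by $s^2$ and let $s\to\infty$.

**b)** Give the $K$ leaves the capacity limits $[2s,4s]$. Let $\hat q$ equal $3s$ at these leaves and zero elsewhere. The leaves follow identical trajectories, and all other buses stay at zero.

At time $T_\epsilon$, each leaf therefore violates its capacity interval by at most $\epsilon/\sqrt K\le s$. Its injection lies in $[s,5s]$, and no other limit is violated. With $\Psi(s)=\int_0^s\phi$, inequality (17) gives
$$K\Psi(2s)\le15Ks^2/\ell+K\Psi(s).$$
The claim follows from $\Psi(2s)-\Psi(s)\ge s\phi(s)$.

**c)** Give each $j\in J$ the capacity limits $[\frac13Y_{jj}\beta_j,\frac23Y_{jj}\beta_j]$. As long as the multipliers of all other limits vanish, $q_j=Y_{jj}(\mu_j^{\min}-\mu_j^{\max})$, because no two buses of $J$ are adjacent. The pair $(\mu_j^{\min},\mu_j^{\max})$ thus starts at $(0,0)$ and then alternates between $(\beta_j,0)$ and $(0,\beta_j)$.

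This trajectory is bounded, so for large $W$ the other multipliers do stay at zero. At every time, each $j\in J$ violates a limit by at least $Y_{jj}\beta_j/3$. Reliability gives the claim. ∎

## Appendix C: Proof of Proposition 3

All vectors below vanish outside the core. We write $w[j]$ for the entry of $w$ at position $j$.

By (7), $16\epsilon\le m\theta\le\sqrt{512K}\,\epsilon\le1/2$. Choose the integer $n\ge0$ for which
$$F:=3^nm\theta\in\big(\tfrac16,\tfrac12\big].$$
Then $3^n\le1/\epsilon\le2^K$, so $n\le K$. Also, for large $N$,
$$m9^n=\frac{F^2}{m\theta^2}\ge\frac{N^2}{36\cdot512}\ge3K.\tag{18}$$
For $0\le j\le K$, let $\sigma_j=(-1)^j3^{\max\{0,\,j-K+n\}}$, so that $\sigma_0=1$ and $\sigma_K=3^n$. The *pivot* of section $j$ is position $4j-2$ if $j\le K-n$, and position $4j-1$ otherwise.

**Step 1: A certificate.** Let $w=0$ at positions $-K,\dots,0$ and at all positions $4j$. Between positions $4j-4$ and $4j$, let $w$ have slope $\sigma_{j-1}$ up to the pivot and slope $\sigma_j$ after it. This is consistent: $\sigma_j=-\sigma_{j-1}$ when the pivot is central, and $\sigma_j=-3\sigma_{j-1}$ otherwise. Let $w=3^n$ at the hub, at the active tips and at their partners. Let $w=0$ at the other tips and partners.

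By (1), the nonzero entries of $Yw$ are as follows.

| Bus | $(Yw)_i$ |
|---|---|
| $o$ | $-1$ |
| Pivot of section $j$ | $\sigma_{j-1}-\sigma_j$ |
| Hub | $3^n(2-m/K)$ |
| Inactive tip | $-3^n/K$ |

Let $P$ consist of the pivots, the hub and the inactive tips. Define a vector $u\ge0$, indexed by the limits, as follows:

- Put weight $|w_i|$ on the upper capacity limit of bus $i$ if $w_i>0$, and on its lower capacity limit if $w_i<0$. By the choice of limits, each of these equals $\pm\eta$.
- For $i\in P$, put weight $|(Yw)_i|$ on the lower voltage limit if $(Yw)_i>0$, and on the upper voltage limit otherwise. Let $S$ be the set of these voltage limits.

All other weights are zero. The linear part of $q\mapsto u^\top g(q)$ is $w^\top q-\sum_{i\in P}(Yw)_i(Aq)_i$. Since $w^\top q=(Yw)^\top Aq$, this equals $-(Aq)_o$.

We next bound $\|u\|^2$. A section with a central pivot contributes $1+4+1+4=10$. Any other section $j$ contributes $(1+4+9+16)\sigma_{j-1}^2$, and these sections total $30(9^n-1)/8\le4\cdot9^n$. The hub contributes at most $5\cdot9^n$, the active tips and their partners $2m9^n$, and the inactive tips at most $9^n$. With (18),
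$$\|u\|^2\le(2m+10)9^n+10K\le16m9^n.$$
Since $\sqrt m\,\theta\ge16\epsilon$ and $u$ has at most $2N$ nonzero entries,
$$\eta\|u\|_1\le\epsilon\|u\|\le F/4.\tag{19}$$

**Step 2: The operating condition.** Let $\tilde q=\theta$ at the active tips and $\tilde q=0$ elsewhere. Choose $d$ so that
$$v_i(\tilde q)=\begin{cases}-\operatorname{sign}((Yw)_i)\,(B-\eta),& i\in P,\\ 0,& i\notin P.\end{cases}$$
Then $g_c(\tilde q)=\theta-\eta$ on $I$, and $g_c(\tilde q)=-\eta$ on the rest of the support of $u$. All other limits hold at $\tilde q$. Moreover, $\|\tilde q\|_A^2\le N(m\theta)^2\le N$. This proves a). Step 1 now gives, for every $q$,
$$\big(A(q-\tilde q)\big)_o=F-\eta\|u\|_1-u^\top g(q).\tag{20}$$

**Step 3: Strict feasibility.** Define a voltage change $y$ as follows:

- Set $y[4j]=F/\sigma_j$ for $0\le j\le K$, and interpolate linearly between these positions.
- Set $y[-j]=y[1-j]+(K-j+1)F$ for $1\le j\le K$.
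- Set $y=-K\theta$ at the active tips and their partners. Set $y=0$ at the hub and at the other tips and partners.

The interpolation vanishes at every pivot, so $y=0$ on $P$. Also $|y_i|\le K^2<B$ everywhere. Hence $q^\star=\tilde q+Yy$, whose voltages are $v(\tilde q)+y$, satisfies all voltage limits strictly.

We compute $q^\star$ from (1):

- It is zero in every section, and at the partners and the inactive tips.
- At an active tip it is $\theta-\theta=0$.
- At the hub it is $-y[4K]+m\theta=0$.
- At each negative position it is $F$.
- At $o$ it is $KF-KF+(y[0]-y[1])$.

The slopes of $y$ between positions $0$ and $4K$ are at most $F/2$ in absolute value. The slope into the hub has absolute value $m\theta\le F$. Therefore $|q^\star[4j]|\le3F/2<1$ for $0\le j\le K$, and all capacity limits hold strictly.

**Step 4: Proof of b).** Let $\operatorname{fes}(q)\le\epsilon$ and $p=q-\tilde q$. Then $-3\le p_i\le2$ for every $i$, and $u^\top g(q)\le\epsilon\|u\|$. By (19) and (20),
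$$\frac1K\sum_ip_i=(Ap)_o\ge\frac F2\ge\frac1{12}.$$
Call the sum of $p$ over the buses downstream of a line the *flow* on that line. Then $\|p\|_A^2$ is the sum over all lines of length times squared flow.

For $1\le j\le K/96$, consider the two unit lines that enter positions $j$ and $-j$. Only $2j-1$ core buses are downstream of neither. The two flows therefore sum to at least $K/12-4j\ge K/24$, and their squares sum to at least $K^2/1152$. Consequently
$$\|p\|_A^2\ge\lfloor K/96\rfloor\,K^2/1152\ge\kappa_1N^3.$$

**Step 5: Proof of c).** Every bus in $P$ has $A_{ii}\ge1$. By (19) and (20),
$$\sum_cu_c\big(-g_c(q)\big)^+=u^\top g(q)^+-u^\top g(q)\le(Ap)_o\le\frac{2N}K.$$
Since $u_c\ge1/K$ on $S$, we get $\sum_{c\in S}(-g_c(q))^+\le2N$. Hence $\sum_{c\in S}g_c(q)^2\le4N^2+\epsilon^2\le5N^2$.

Finally, let $c\notin S$ be a voltage limit at bus $i$. Then $g_c(\tilde q)\le-B$ and $|g_c(q)-g_c(\tilde q)|=|(Ap)_i|\le3N^2=B$. This gives $2g_c(\tilde q)\le g_c(q)\le0$. ∎
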